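# Optimal Bounds on the Number of Tests in Diagnosis from First Principles

Claude

*Autonomous unpublished manuscript*

## Abstract

Grastien, Haslum and Thiébaux cast model-based diagnosis as a search, by consistency tests, for the minimal candidates in a partially ordered hypothesis space. Their conflict-based strategy terminates when the space is well partially ordered and all hypotheses have finite depth. Their preferred-last strategies need no assumption on depth, but the test solver can make them run arbitrarily long.

We give a necessary and sufficient condition for a stronger guarantee. When arbitrary sets of hypotheses may be tested, every finite minimal diagnosis can be computed within a number of tests that depends on that diagnosis alone if and only if the space is a countable union of antichains. For well partially ordered spaces the condition is countability, and the coverage tests of the original framework suffice. In every space, an inequality over chains characterises the achievable per-candidate bounds, up to three tests per candidate and one further test.

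We also bound the optimal worst-case number of tests for $k$ minimal candidates of depth at most $d$. For sets, multisets or sequences over at least $k+d-1$ faults, it is $k\log_2(d/k)+O(k)$ when $k\le d$, and $k+d+O(1)$ when $k\ge d$. These lower bounds hold against a worst-case solver, even for zero-error randomised strategies.

## 1. Introduction

Diagnosis from first principles (Reiter, 1987) explains an observation by asking a solver which fault hypotheses are consistent with a model. Grastien, Haslum and Thiébaux (2023) extended the approach from sets of faults to general partially ordered spaces of hypotheses. Their solver receives a set of hypotheses and either returns a consistent one, called a *candidate*, or reports that there is none. The goal is to find all minimal candidates.

They prove termination for two families of strategies, both in well partially ordered spaces. The preferred-first strategies PFS+e and PFS+ec terminate if every hypothesis has finite depth (their Theorems 9 and 10). The preferred-last strategies PLS and PLS+r terminate without that assumption (their Theorems 6 and 7), but their number of tests can be unbounded on a single instance. Each test is itself a satisfiability or planning problem, so one would like a bound that holds whichever candidates the solver returns. We call a strategy with such a guarantee *bounded*.

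Our main result, Theorem 3, determines when a bounded strategy exists and which per-candidate bounds it can have. Give each hypothesis $h$ a positive weight $w(h)$ so that no chain weighs more than one. We show that a bisection strategy finds every finite minimal diagnosis $S$ within

$$1+\sum_{\delta\in S}\Big(\Big\lceil\log_2\frac1{w(\delta)}\Big\rceil+2\Big)$$

tests. Conversely, the costs of any bounded strategy on single candidates define such weights. The weights exist exactly when the space is a countable union of antichains. This includes all spaces of finite depth and all countable spaces, whether well partially ordered or not. Under the assumptions of the theorem on PFS+ec, the cost per candidate is logarithmic in its depth, whereas PFS+ec can need linearly many tests.

Several candidates can share part of this cost. Theorems 2 and 4 determine how much in the worst case, for the set, multiset and sequence spaces with enough faults. When there are at least as many candidates as their maximal depth, the upper and lower bounds differ by five tests.

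These results count tests, not running time, and our lower bounds allow the solver to return uninformative conflicts. In a well partially ordered space our tests belong to the original framework, although they may contain many properties. Theorem 5 shows that deterministic strategies cannot in general avoid this. For other countable spaces, Theorem 6 gives a bounded strategy that uses only the three original diagnostic questions.

Section 2 presents two examples and Section 3 sets up the problem. The strategies are in Section 4 and the matching lower bounds in Section 5. Section 6 discusses earlier work, Section 7 treats the representation of tests, and Section 8 lists what remains open.

## 2. Motivating Examples

### 2.1 Faults of Very Different Likelihood

Let a hypothesis $(i,j)$ count the occurrences of a rare fault and of a common fault, with lexicographic preference. This is an ordered multiset space in the sense of Grastien et al. Suppose that the candidates are the pairs with $i\ge1$, so that $(1,0)$ is the only minimal candidate.

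PFS+ec examines $(0,0),(0,1),(0,2),\dots$ in turn. Each is alone in the open list and is therefore essential. Each is rejected, and if the conflict is just the tested set, it is replaced by the next. The search never ends.

PLS and PLS+r do terminate. However, the solver may answer $(1,n),(1,n-1),\dots,(1,0)$ for an arbitrarily large $n$. Our bisection strategy solves this instance in at most seven tests with any solver.

### 2.2 Repeated Faults

Now let a hypothesis be the number of occurrences of one fault, and let the candidates be $d,d+1,\dots$ All depths are finite, so PFS+ec terminates, but it can visit each of $0,\dots,d$. Doubling followed by binary search takes $O(\log d)$ tests.

Extending this idea to general spaces raises two difficulties. There may be no integer depth on which to search. Moreover, successive answers may concern different, incomparable candidates, so tests spent on one candidate can end in the discovery of another.

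## 3. The Diagnosis Problem

We recall the framework of Grastien et al., define the cost of a strategy, and introduce the property of hypothesis spaces that replaces finite depth. We write $\log$ for $\log_2$.

### 3.1 Diagnosis Definition

A *hypothesis space* is a set $\mathbb H$ with a partial order $\preceq$, where smaller hypotheses are preferred. A *chain* is a set of pairwise comparable hypotheses, and an *antichain* is a set of pairwise incomparable ones. For $S\subseteq\mathbb H$, let

$${\uparrow}S=\{h\in\mathbb H\mid s\preceq h\text{ for some }s\in S\}.$$

We say that $S$ *covers* the elements and subsets of ${\uparrow}S$.

The model and the observation determine the *diagnosis* $\Delta\subseteq\mathbb H$, whose elements are the candidates. The framework does not restrict the model, so $\Delta$ can be any subset. If the minimal elements of $\Delta$ cover $\Delta$, they form the *minimal diagnosis*.

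The space is *well partially ordered* if it has no infinite antichain and no infinite strictly descending sequence. In that case every diagnosis has a finite minimal diagnosis. We assume this property only where stated.

The *depth* of $h$ is the supremum of the integers $n$ for which there is a chain $h_0\prec\dots\prec h_n=h$.

### 3.2 Examples of Hypothesis Spaces

Over a finite set of faults, SHS consists of the sets of faults under inclusion, MHS of the multisets under inclusion, and SqHS of the sequences under the subsequence order. In all three, depth is the number of fault occurrences.

For totally ordered faults, OMHS compares the vectors of fault counts lexicographically. With two or more faults it contains hypotheses of infinite depth.

### 3.3 Tests and Their Cost

A *test* is a set $H\subseteq\mathbb H$. The solver returns an element of $H\cap\Delta$ of its choice, or $\bot$ if there is none. We say that the test *succeeds* or *fails* accordingly.

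Grastien et al. also let a failed test return a *conflict*, that is, a superset of $H$ disjoint from $\Delta$. Our strategies do not use conflicts. Our lower bounds remain valid in their presence, because $H$ itself is a permitted conflict.

In the original framework, tests are conjunctions of *properties*. These are "is a descendant of $h$", "is an ancestor of $h$", and their negations. Three *diagnostic questions* take one such test each:

- $\mathrm{candidate}(h)$ holds if the test $\{h\}$ succeeds.
- $\mathrm{minimal}(h)$ holds if the test $\{h'\mid h'\prec h\}$ fails.
- $\mathrm{covers}(S)$, for finite $S$, holds if the test $\mathbb H\setminus{\uparrow}S$ fails.

**Definition 1.** A *strategy* chooses tests adaptively, possibly at random. For every $\Delta\subseteq\mathbb H$ and every run that terminates, its output must be finite and equal to the minimal diagnosis.

For a finite antichain $S$, the *cost* $T_A(S)$ of strategy $A$ is the supremum of its expected number of tests, over all diagnoses with minimal diagnosis $S$ and all solvers. A non-terminating run counts as infinite. The strategy is *bounded* if $T_A(S)<\infty$ for every finite antichain $S$.

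### 3.4 Weighted Hypothesis Spaces

**Definition 2.** A *weighting* is a function $w:\mathbb H\to(0,1]$ such that $\sum_{h\in C}w(h)\le1$ for every finite chain $C$.

Given a weighting, let $\lambda(h)$ be the supremum of the weights of the finite, possibly empty, chains lying strictly below $h$. The *score* of $h$ is

$$\rho(h)=\lambda(h)+w(h)/2.$$

**Lemma 1.** *Every score lies in $(0,1)$. If $h\prec h'$, then $\lambda(h)+w(h)\le\lambda(h')$, and hence*

$$\rho(h')-\rho(h)\ge\frac{w(h)+w(h')}2 .$$

**Proof:** Adding $h$ to a finite chain strictly below $h$ gives a chain. Its weight is at most $1$, and it is at most $\lambda(h')$ when $h\prec h'$. Taking suprema gives $\lambda(h)+w(h)\le1$ and $\lambda(h)+w(h)\le\lambda(h')$. The statements about $\rho$ follow. □

Put $\pi(i)=1/((i+1)(i+2))$ for $i\ge0$, so that $\sum_i\pi(i)=1$.

**Lemma 2.** *A hypothesis space has a weighting if and only if it is a countable union of antichains.*

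**Proof:** Suppose that the space is the union of antichains $A_0,A_1,\dots$, which we may take to be disjoint. Give weight $\pi(i)$ to the elements of $A_i$. A chain meets each $A_i$ at most once, so this is a weighting.

Conversely, given a weighting, associate with $h$ the open interval $(\lambda(h),\lambda(h)+w(h))$. By Lemma 1, distinct comparable hypotheses have disjoint intervals. The hypotheses whose intervals contain a given rational therefore form an antichain. Every interval contains a rational, so these antichains exhaust the space. □

**Example 1.** If all depths are finite, then $w(h)=\pi(\mathrm{depth}(h))$ is a weighting. In OMHS, $w(h)=\prod_f\pi(h(f))$ is a weighting, because its total over the whole space is one.

## 4. Diagnosis Strategies

The first strategy works in every weighted space. The second applies when the minimal candidates have finite depth, and shares tests between them.

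### 4.1 The Bisection Strategy

The bisection strategy (BIS) keeps a set $S$ of minimal candidates. A hypothesis is *uncovered* if it lies outside ${\uparrow}S$. We write $\mathrm{test}(q)$ for the test

$$\{h\in\mathbb H\mid\rho(h)\le q\}\setminus{\uparrow}S .$$

In particular, $\mathrm{test}(1)$ decides $\mathrm{covers}(S)$.

BIS narrows an interval of scores around an uncovered candidate $v$, until the interval is too short to contain a preferred candidate. If it meets another minimal candidate on the way, it records that candidate. It abandons the interval only when $v$ becomes covered. This rule lets us charge the work to the right candidate.

**Algorithm 1: The bisection strategy (BIS).**

```
 1  S := ∅
 2  while test(1) returns a candidate v do
 3      a := 0;  b := 1
 4      while v is uncovered do
 5          if b − a ≤ w(v)/2 then add v to S
 6          else
 7              q := (a + b)/2;  u := result of test(q)
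 8              if u = ⊥ then a := q
 9              else if q − a ≤ w(u)/2 then add u to S
10              else v := u;  b := q
11  return S
```

**Theorem 1.** *In a space with weighting $w$, BIS terminates if and only if a finite minimal diagnosis exists, and then returns it. For every finite antichain $S$,*

$$T_{\mathrm{BIS}}(S)\le1+\sum_{\delta\in S}\big(\lceil\log(1/w(\delta))\rceil+2\big).$$

**Proof:** We prove correctness, then termination, then the bound.

i) At Line 4 the following invariant holds: every uncovered candidate has score greater than $a$, and $v$ is a candidate with $a<\rho(v)\le b$. It holds initially by Lemma 1. Enlarging $S$ preserves it. Line 8 preserves it because no uncovered candidate, $v$ included, has score at most $q$. Line 10 preserves it because $u$ is an uncovered candidate with score at most $q$.

A hypothesis $x$ added at Line 5 or Line 9 is an uncovered candidate with $\rho(x)-w(x)/2\le a$. A candidate $y\prec x$ would also be uncovered, and Lemma 1 would give $\rho(y)<a$. This contradicts the invariant. Hence each addition is a new minimal candidate. If BIS terminates, $S$ also covers $\Delta$, so it is the minimal diagnosis.

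ii) Suppose that a finite minimal diagnosis exists. If it is empty, the first test fails. Otherwise let $\varepsilon$ be the least weight of its elements.

At Line 5 there is a minimal candidate $\delta\preceq v$. It is uncovered, so $a<\rho(\delta)\le\rho(v)\le b$. If $b-a\le\varepsilon/2$, Lemma 1 forces $\delta=v$, and Line 5 adds $v$.

Call an iteration of the outer loop a *round*, and an execution of the assignment on Line 8 or Line 10 a *halving*. We have shown that a round has finitely many halvings. Every other inner iteration enlarges $S$, and every round enlarges $S$ at least once. Thus BIS terminates.

iii) A round ends with the addition of some $\delta\preceq v$. Let $n$ be its number of halvings, so that $b-a=2^{-n}$ at the end.

Suppose that $\delta=v$ is added at Line 5. Then $n\ge1$, since $w(\delta)\le1$. The last halving was not at Line 10, which leaves $b-a>w(v)/2$. It was therefore at Line 8, with the same $v$, and just before it the condition on Line 5 was false. Hence $2^{-(n-1)}>w(\delta)/2$. Charge to $\delta$ the opening test of the round and the $n$ halving tests. Their number is $n+1<\log(1/w(\delta))+3$.

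Suppose instead that $\delta$ is added at Line 9. We claim that $2^{-n}>w(\delta)/2$. If $\delta=v$, this holds because the condition on Line 5 was false. If $\delta\prec v$, it follows from Lemma 1, as both scores lie in $(a,b]$. Charge to $\delta$ the opening test, the halving tests and the last test. Their number is $n+2<\log(1/w(\delta))+3$.

In both cases the charge is an integer, so it is at most $\lceil\log(1/w(\delta))\rceil+2$. Any other test of the round adds a candidate at Line 9 without ending the round, and is the only test charged to that candidate. Only the final test on Line 2 remains uncharged. □

**Example 2.** With the weightings of Example 1, a candidate $\delta$ costs at most $2\log(\mathrm{depth}(\delta)+2)+3$ tests in any space of finite depth. In OMHS, it costs at most $2\sum_f\log(\delta(f)+2)+3$ tests, even if its depth is infinite. In Section 2.1 we have $w(1,0)=1/12$, which gives the announced total of seven.

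### 4.2 The Block Strategy

Let $D(\ell)$ be the test consisting of the uncovered hypotheses of depth at most $\ell$. The block strategy maintains an integer $a$, initially $0$, such that no uncovered candidate has depth below $a$.

A *probe of length $B$* tests $D(a+B-1)$. If this fails, $a$ increases by $B$. If it succeeds, a binary search with at most $\lceil\log B\rceil$ further tests finds the least $\ell$ for which $D(\ell)$ succeeds. The candidate returned by $D(\ell)$ has least depth among the uncovered candidates. It is therefore minimal, and is added to $S$.

**Theorem 2.** *Let $k,d\ge1$. In any hypothesis space, consider the diagnoses whose minimal diagnosis exists and has at most $k$ elements, all of depth at most $d$.*

*(a) A deterministic strategy that is given $k$ and $d$ solves them in at most $k\log(d/k)+2k+2$ tests if $k\le d$, and at most $k+d+2$ tests if $k\ge d$.*

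*(b) A deterministic strategy that is given neither parameter solves them in at most*

$$k+4r+1+\log\binom{d+r+2}{r+1}$$

*tests, where $r$ is the number of distinct depths of minimal candidates. This is at most $(k+1)\log(d/k)+O(k)$ if $k\le d$, and at most $k+O(d)$ if $k\ge d$.*

**Proof:** (a) Let $B=2^\beta$, where $\beta=\max(0,\lfloor\log(d/k)\rfloor)$. Make probes of length $B$ until $a>d$, then ask $\mathrm{covers}(S)$. On the diagnoses considered the answer is yes. If it is no, continue with PLS+r, so that no wrong output is ever produced.

There are at most $k$ successful probes and $\lfloor d/B\rfloor+1$ failed ones. The total is at most $k(\beta+1)+d/B+2$. For $k\ge d$ this is $k+d+2$. For $k\le d$, put $x=d/(kB)\in[1,2)$. The total is then at most

$$k\big(\log(d/k)+1+x-\log x\big)+2,$$

and $x-\log x\le1$ on $[1,2]$.

(b) Proceed in rounds $i=1,2,\dots$ Round $i$ first asks $\mathrm{covers}(S)$ and stops the search if the answer is yes. Otherwise it makes probes of length $B=\lceil(a+i)/i\rceil$, recomputed each time, until one succeeds and finds a depth $\ell$. It then repeats $D(\ell)$, adding each returned candidate to $S$, until that test fails. Finally it sets $a:=\ell+1$. Thus round $i\le r$ finds exactly the minimal candidates of the $i$-th smallest depth. Let $k_i$ be their number.

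Consider the potential $\Phi=\log\binom{a+i}{i}$, initially $0$. A failed probe multiplies the binomial coefficient by

$$\prod_{j=1}^i\Big(1+\frac B{a+j}\Big)\ge\Big(1+\frac1i\Big)^i\ge2,$$

so it raises $\Phi$ by at least one. The binary search takes at most $1+\log\frac{a+i}i$ tests. The subsequent passage to round $i+1$ raises $\Phi$ by at least

$$\log\frac{a+i+1}{i+1}\ge\log\frac{a+i}i-1 .$$

The other tests of the round are the coverage test, the first test of the successful probe, and $k_i$ repetitions of $D(\ell)$. The round therefore costs at most $k_i+4$ plus its increase in $\Phi$.

At the final coverage test, $i=r+1$ and $a\le d+1$. Summing over the rounds gives the bound. The last two estimates follow from $r\le\min(k,d+1)$, together with $\binom nj\le(en/j)^j$ and $\binom nj\le2^n$. □

## 5. Optimality of the Strategies

A returned candidate can carry arbitrarily many bits, so counting the possible outputs does not by itself give a lower bound. We use families of diagnoses on which the solver can make each answer carry at most one bit.

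### 5.1 Nested Diagnoses

We need the inequality of Kraft (1949): if none of the binary words $c_1,\dots,c_M$ is a prefix of another, then $\sum_i2^{-|c_i|}\le1$.

**Lemma 3.** *Let $S_1,\dots,S_M$ be non-empty finite antichains such that the sets $U_i={\uparrow}S_i$ satisfy $U_1\supsetneq\dots\supsetneq U_M$. Put $U_{M+1}=\emptyset$ and $e_i=|S_i\setminus U_{i+1}|$, so that $e_i\ge1$. Every strategy $A$ satisfies*

$$\sum_{i=1}^M2^{\,e_i-1-T_A(S_i)}\le1 .$$

**Proof:** For a test $H$, let $j(H)$ be the largest $j$ with $H\cap U_j\neq\emptyset$, or $0$ if there is none. When $j(H)>0$, fix an element $x(H)\in H\cap U_{j(H)}$. On the diagnosis $U_i$, let the solver return $x(H)$ if $i\le j(H)$, and $\bot$ otherwise. These answers are correct because the sets are nested.

Fix the random choices of $A$, and let $t_i$ be its number of tests on $U_i$. For each terminating run, form a word $c_i$ as follows. Whenever a test has a value $j(H)$ that has not occurred earlier in the run, record one bit saying whether it succeeded.

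The run can be replayed from $c_i$ without knowing $i$. The past answers determine the next test $H$. If $j(H)$ has occurred before, then $H$ succeeds exactly when that earlier test did. Otherwise the next bit gives the outcome. On success the answer is $x(H)$. Consequently, if $c_i$ is a prefix of $c_{i'}$, the two runs coincide and have the same output, so $i=i'$.

Next, every $\delta\in S_i$ is returned by some test of a terminating run on $U_i$. Otherwise all the answers would also be correct for the diagnosis $U_i\setminus\{\delta\}$, for which the output $S_i$ is wrong. A test of this run that returns an element of $S_i\setminus U_{i+1}$ has $j(H)=i$. At least $e_i$ tests thus share this value, and $|c_i|\le t_i-e_i+1$.

Kraft's inequality gives $\sum_i2^{e_i-1-t_i}\le1$, where non-terminating runs contribute zero. Take expectations over the random choices. By convexity, $\mathbb E[2^{-t_i}]\ge2^{-\mathbb E[t_i]}\ge2^{-T_A(S_i)}$, which proves the claim. □

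### 5.2 Arbitrary Hypothesis Spaces

We can now state the main result.

**Theorem 3.** *Let $\mathbb H$ be any hypothesis space, and allow arbitrary tests.*

*(a) A bounded strategy exists if and only if $\mathbb H$ is a countable union of antichains. It can then be taken to be BIS.*

*(b) For every bounded strategy $A$, the function $w(h)=2^{-T_A(\{h\})}$ is a weighting. With this weighting, every finite antichain $S$ satisfies*

$$T_{\mathrm{BIS}}(S)\le1+\sum_{\delta\in S}\big(\lceil T_A(\{\delta\})\rceil+2\big).$$

*(c) If $\mathbb H$ is well partially ordered, a bounded strategy exists if and only if $\mathbb H$ is countable. Every test of BIS is then a coverage question.*

**Proof:** (b) The values $w(h)$ lie in $(0,1]$ because $A$ is bounded. For a chain $h_1\prec\dots\prec h_M$, apply Lemma 3 with $S_i=\{h_i\}$. It gives $\sum_iw(h_i)\le1$. The bound is then that of Theorem 1.

(a) By (b) and Theorem 1, a bounded strategy exists exactly when a weighting does. Apply Lemma 2.

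(c) Antichains are finite in a well partially ordered space, so a countable union of them is countable. Conversely, a countable space is a countable union of singletons. The equivalence now follows from (a).

By Lemma 1, the complement of each test of BIS is closed upwards. In a well partially ordered space it therefore equals ${\uparrow}B$, where $B$ is its finite set of minimal elements. The test is that of $\mathrm{covers}(B)$. □

By part (b), any guarantee of the form $T_A(S)\le\sum_{\delta\in S}t(\delta)$ is met by BIS with a suitable weighting, up to three tests per candidate and one further test. Neither randomisation nor a richer language of tests can gain more than this on such bounds.

Theorem 3 also separates two kinds of continuous fault. A fault parameter ranging over the non-negative reals admits no bounded strategy, because the reals form an uncountable chain. A parameter ranging over the non-negative rationals admits one, although its order is dense and has infinite descending sequences.

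### 5.3 Sets, Multisets and Sequences of Faults

For a given space, let $T^*(k,d)$ be the infimum, over all strategies $A$, of the supremum of $T_A(S)$ over the antichains $S$ with at most $k$ elements, all of depth at most $d$.

**Theorem 4.** *Let $k,d\ge1$. In SHS, MHS and SqHS over at least $k+d-1$ faults,*

$$k\log\frac dk+k-1\;\le\;T^*(k,d)\;\le\;k\log\frac dk+2k+2\qquad\text{if }k\le d,$$

$$k+d-3\;\le\;T^*(k,d)\;\le\;k+d+2\qquad\text{if }k\ge d .$$

*In SqHS over just two faults, $k\log(d/k)\le T^*(k,d)\le k\log(d/k)+2k+2$ whenever $k\le d$.*

**Proof:** The upper bounds are those of Theorem 2(a). For the lower bounds, Lemma 3 gives

$$T^*(k,d)\ge\log\sum_i2^{e_i-1}\tag{1}$$

for any nested family of antichains that respect the limits $k$ and $d$. We construct such families.

i) Start with SHS and faults $1,\dots,n$, where $n=k+d-1$. For each $k$-element set $Z\subseteq\{1,\dots,n\}$ and each $z\in Z$, define

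$$g(Z,z)=\{z\}\cup\{j\mid 1\le j<z,\ j\notin Z\},\qquad S_Z=\{g(Z,z)\mid z\in Z\}.$$

Since $g(Z,z)\cap Z=\{z\}$, the set $S_Z$ is an antichain of size $k$. Its elements have size at most $1+n-k=d$. Their largest faults form $Z$, so different sets $Z$ give different antichains.

Order the sets $Z$ linearly by letting $Z$ precede $Z'$ when the least element $z$ of their symmetric difference lies in $Z$. In that case $S_Z$ covers $S_{Z'}$. Indeed, take $z'\in Z'$. If $z'<z$, then $g(Z',z')=g(Z,z')$. If $z'>z$, then $g(Z',z')\supseteq g(Z,z)$. The sets ${\uparrow}S_Z$ are thus strictly nested.

There are $\binom nk\ge d^k/k!$ of them. Moreover $k!\le2(k/2)^k$, by induction from $(1+1/k)^k\ge2$. Inequality (1) with $e_i\ge1$ gives $T^*(k,d)\ge k\log(d/k)+k-1$.

ii) For $k\ge d$ we need a better estimate of the $e_i$. Let $R(Z)$ be the longest, possibly empty, final segment of $\{1,\dots,n\}$ contained in $Z$. We claim that if $Z$ precedes $Z'$ and $y\in R(Z)$, then $S_{Z'}$ does not cover $g(Z,y)$.

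Let $z\in Z$ be the least element of the symmetric difference. As $|Z|=|Z'|$, some element of $Z'\setminus Z$ exceeds $z$, and so $z<y$. Every $g(Z',z')$ contains an element of $Z$ that is at most $z$, namely $z'$ if $z'<z$, and $z$ otherwise. But $g(Z,y)\cap Z=\{y\}$. This proves the claim. The value $e_i$ belonging to $S_Z$ is therefore at least $|R(Z)|$.

Every set $Y\subseteq\{1,\dots,n\}$ with $|Y|\le k$ is obtained from some $Z$ by deleting a subset of $R(Z)$. To see this, form $Z$ by adding to $Y$ its $k-|Y|$ largest missing elements. Since $n<2k$, it follows that

$$\sum_Z2^{|R(Z)|}\ge\sum_{j=0}^k\binom nj\ge2^{n-1}.$$

Inequality (1) gives $T^*(k,d)\ge n-2=k+d-3$.

iii) A set of faults can be viewed as a multiset, or written as an increasing sequence. Both maps preserve depth, and preserve the order in both directions. Parts i) and ii) use only the order relations among the hypotheses $g(Z,z)$, so they apply to MHS and SqHS as well.

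iv) Finally, take two faults $f$ and $f'$. Map $y\in\mathbb N^k$ to the sequence

$$\sigma(y)=f^{y_1}\,f'\,f^{y_2}\,f'\cdots f'\,f^{y_k}.$$

All these sequences contain $f'$ exactly $k-1$ times. Hence $\sigma(y)\preceq\sigma(y')$ if and only if $y\le y'$ componentwise.

For $x\in\mathbb N^k$, let $G_x$ consist of $x$ and the vectors $(x_1,\dots,x_{i-1},x_i+1,0,\dots,0)$ for $1\le i<k$. In the componentwise order, $G_x$ covers exactly the vectors that are lexicographically at least $x$. The sets ${\uparrow}\sigma(G_x)$ are therefore strictly nested.

There are $\binom dk$ vectors $x$ with sum at most $d-k$. For each of them, $\sigma(G_x)$ has at most $k$ minimal elements, all of length at most $d$. Inequality (1) gives $T^*(k,d)\ge\log\binom dk\ge k\log(d/k)$. □

## 6. Related Work

### 6.1 Connection with the General Theory of Diagnosis

The closest work is that of Grastien et al. (2023), from which we take the problem, the test solver, the diagnostic questions and the example spaces. They observe that the number of iterations of PLS has no worst-case bound in infinite spaces. Theorem 3(c) shows that, among well partially ordered spaces, the dependence on the solver can be removed exactly in the countable ones. In the uncountable ones their termination theorem for PLS still applies, and no strategy is bounded. Our improvement on their Theorem 10 needs a new algorithm, as Section 2.1 shows.

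### 6.2 Computing Minimal Elements

Valk and Jantzen (1985) compute the minimal elements of upward-closed sets of integer vectors from an oracle. Abdulla and Mayr (2011) give a version for well quasi-orders based on coverage questions. These are computability results and rely on the order being well.

For sets of faults, enumeration by increasing cardinality is the method of Liffiton and Sakallah (2008). It is essentially the case $B=1$ of Theorem 2(a), and we claim no novelty for that case. Theorem 4 shows that it is optimal to within five tests when $k\ge d$ and there are enough faults. Finding one minimal solution by binary search on cardinality is also standard; Janota and Marques-Silva (2016) study the number of SAT calls for such problems. The block lengths in Theorem 2(a) follow the merging algorithm of Hwang and Lin (1972).

Ehlers (2015) bounds the cost of computing a Pareto front in a finite grid with a yes/no feasibility oracle. In that model the maximal infeasible points must all be queried, which our solver makes unnecessary. Daskalakis et al. (2011) and Turkalj (2026) seek the minimal elements of an *unknown* order by comparisons. Here the order is known and the subset is unknown.

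### 6.3 Coding and Query Learning

Several of our tools are classical. The passage from $w$ to $\lambda+w$ is Stanley's (1986) map from the chain polytope to the order polytope. Cardinal et al. (2010) use the resulting intervals for partial order production. Taking midpoints of intervals comes from the alphabetic codes of Gilbert and Moore (1959). Lemma 2 is a variant of Kurepa's (1940) characterisation of the orders that have a strictly increasing map into the rationals.

A diagnosis test is a disjointness query in the sense of Angluin (1988). Chains of concepts were used for lower bounds in query learning by Maass and Turán (1992). Lemma 3 is a weighted form of that idea, with an extra term for candidates that must be exhibited separately.

To our knowledge, the per-candidate bound for arbitrary partial orders, its converse, and the lower bounds of Theorem 4 are new.

## 7. Implementations

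We now consider what a solver must support in order to run our strategies.

### 7.1 Representation of the Tests

In OMHS, the score condition of BIS is at most one property: not being a descendant of the least hypothesis with score above $q$.

In SHS, MHS and SqHS, the score under the depth weighting is an increasing function of depth. Each test of Section 4 then consists of $|S|$ non-descendant properties and at most one bound on the total number of fault occurrences. A SAT-based solver can express that bound as a cardinality constraint, and a search-based solver as a counter.

Written with ancestor and descendant properties alone, the same bound can be exponentially long. The next theorem shows that no deterministic strategy achieves a logarithmic number of tests with short conjunctions. Its proof separates short clauses from long ones, in the spirit of Angluin (1990).

**Theorem 5.** *In SHS over $m\ge1$ faults, consider a deterministic strategy whose tests are conjunctions of at most $s\ge1$ properties. On some diagnosis with one minimal candidate, its cost is at least $m/\lceil\sqrt{m\ln(2s)}\rceil$.*

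**Proof:** Put $\theta=\lceil\sqrt{m\ln(2s)}\rceil$, and regard the faults as Boolean variables. A test is a conjunction of unit clauses and of at most $s$ other clauses, each entirely positive or entirely negative.

The solver keeps a partial assignment and a set $W$ of returned hypotheses, both initially empty. Let $u$ be the hypothesis obtained by making all free variables true. The solver answers each test by the first rule that applies.

1. If the test contains an element of $W$, return that element.
2. If some clause is not yet satisfied and has at most $\theta$ free variables, assign them so as to falsify it, and return $\bot$.
3. Otherwise, choose at most $\theta$ free variables that meet every unsatisfied clause, and make them false. Return the new $u$ and add it to $W$.

In rule 3 there are at most $s$ unsatisfied clauses, each with more than $\theta$ free variables. A sample of $\theta$ independent uniform free variables misses a given one of them with probability at most $e^{-\theta^2/m}\le1/(2s)$. Hence the required choice exists. The new $u$ satisfies the negative clauses by construction. It satisfies the positive ones because each unsatisfied one retains a free variable.

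A failed test contains no element of the current $W$ and no completion of the new assignment. All later additions to $W$ are such completions. Also, $u$ only shrinks, so every element of $W$ includes every current completion. For each current completion $x$, the answers are therefore correct for the diagnosis $W\cup\{x\}$, whose minimal diagnosis is $\{x\}$.

Each test assigns at most $\theta$ variables. After fewer than $m/\theta$ tests two completions remain, so the strategy cannot yet terminate. □

### 7.2 Implementation Using the Three Diagnostic Questions

In a general space, scores may be hard to compute, and a score condition need not be a finite conjunction of properties. For countable spaces both difficulties can be avoided, at the price of a bound in terms of an enumeration.

**Algorithm 2: Bisection over an enumeration.**

```
1  S := ∅;  n := 2
2  while not covers(S) do
3      list the first n hypotheses (all, if there are fewer)
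           as g_1, …, g_p, so that g_i ≺ g_j implies i < j
4      by binary search, find the largest i in {1, …, p}
           such that covers(S ∪ {g_i, …, g_p})
5      if i exists and candidate(g_i) and minimal(g_i) then add g_i to S
6      else n := n²
7  return S
```

**Theorem 6.** *Let $\mathbb H$ be countable, with a fixed enumeration. Algorithm 2 terminates if and only if a finite minimal diagnosis exists, and then returns it. If this diagnosis has $k$ elements, all among the first $N\ge2$ hypotheses, the algorithm makes at most*

$$k(2\log N+4)+10\log N+1$$

*tests. It uses only the yes/no answers to the three diagnostic questions. It is computable if the enumeration is computable and the order is decidable.*

**Proof:** Only minimal candidates enter $S$, and the algorithm stops only when $S$ covers $\Delta$. Any output is therefore correct.

The condition on Line 4 is monotone in $i$, so binary search takes at most $\log n+1$ tests. An iteration thus takes at most $\log n+4$ tests. The hypothesis $g_i$ is never already in $S$. If it were, $S\cup\{g_{i+1},\dots,g_p\}$ would cover $\Delta$, contradicting the choice of $i$ or, when $i=p$, the loop condition.

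Suppose that a finite minimal diagnosis exists and that $n\ge N$. Let $g_j$ be the first minimal candidate in the list that is not in $S$. The set $S\cup\{g_j,\dots,g_p\}$ contains all minimal candidates, so it covers $\Delta$. Neither an element of $S$ nor any $g_l$ with $l>j$ covers $g_j$. Hence $i=j$, and Line 5 adds $g_j$.

Line 6 is thus executed only when $n<N$, and $n\le N^2$ throughout. The $k$ iterations that enlarge $S$ cost at most $2\log N+4$ tests each. Each other iteration costs at most $5\log n$ tests. Over these iterations $\log n$ doubles and stays below $\log N$, so together they cost at most $10\log N$. The final coverage question adds one test. □

## 8. Conclusion and Future Work

Neither finite depth nor well partial order is needed to compute a finite minimal diagnosis within a solver-independent number of tests. With arbitrary tests, the exact requirement is that the hypothesis space be a countable union of antichains. The weightings of the space describe all achievable per-candidate bounds, up to a constant number of tests per candidate.

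Three questions remain open. The first is the optimal cost of a diagnosis with several candidates in a *given* space, since Theorem 3 treats additive bounds and Theorem 4 treats the worst case in particular spaces. The second is the linear term in Theorem 4 for $k<d$, where our bounds differ by $k+3$. The third is empirical: we have not run the strategies, and fewer tests need not mean less time if individual tests become harder.
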